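# Maximum Penalized Likelihood Estimation of an Endpoint Without Second Order Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Peng, Qi and Xu (2019) estimated the endpoint θ and the exponent α of a distribution by the smallest root of a penalized score equation based on the $k+1$ largest of $n$ observations. Their limit theorem requires second order regular variation and a restriction on the growth of $k$. We remove both requirements. For every regularly varying tail with a finite endpoint, every α > 0, and every $k\to\infty$ with $k/n\to0$, we show that, with probability tending to one, the root is unique and is the global maximizer. In the same generality we determine the joint asymptotic behavior of the estimators, conditionally on the threshold. The new limits include censored laws, roots of Poisson series with a drift, and a convolution of a normal and an exponential law. When the tail is asymptotic to a power, we give necessary and sufficient conditions on $k$ for the limits to be free of bias. In that case the endpoint limit needs no further condition if α < 1.

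**Key words and phrases:** Endpoint, exponent, irregular case, penalized likelihood, regular variation, sample fraction.

## 1. Introduction

Consider a distribution function $F$ whose right endpoint θ is finite. Likelihood inference for θ usually starts from the model
$$1-F(x)=c(\theta-x)^\alpha\{1+o(1)\}\quad\text{as }x\uparrow\theta,\tag{1.1}$$
with $c,\alpha>0$. This is a special case of the domain of attraction condition
$$\lim_{t\downarrow0}\frac{1-F(\theta-tx)}{1-F(\theta-t)}=x^\alpha\quad\text{for all }x>0.\tag{1.2}$$
For the regular case α > 2, see Hall (1982) and Drees, Ferreira and de Haan (2004). For the irregular case α ≤ 2, see Woodroofe (1974), Smith (1987), Peng and Qi (2009) and Zhou (2010). The likelihood is unbounded once α < 1 is allowed, and Hall and Wang (2005) modified it by a prior on θ.

Let $X_{n,1}\le\cdots\le X_{n,n}$ be the order statistics of a random sample from $F$, and let
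$$k=k_n\to\infty,\qquad k/n\to0.\tag{1.3}$$
Wang, Peng, Qi and Xu (2019), hereafter WPQX, introduced the penalized likelihood
$$L_1(\theta,c,\alpha)=\frac{\theta-X_{n,n}}{\alpha(\theta-X_{n,n-k})}\Big\{\prod_{j=0}^kc\alpha(\theta-X_{n,n-j})^{\alpha-1}\Big\}\{1-c(\theta-X_{n,n-k})^\alpha\}^{n-k-1}.$$
Their Theorem 3 gives the joint limit of the resulting estimators of θ and α for all α > 0. It assumes (1.1), a second order condition with rate function $A$, and
$$k^{1/2}A(n/k)\to0.\tag{1.4}$$
It concerns the smallest root of the score equation. Uniqueness of the root was left open, so the theorem does not identify that root with the maximizer of $L_1$.

For the unpenalized likelihood, Zhou (2009) obtained a consistent root under (1.2) alone when α > 1. Dombry, Padoan and Rizzelli (2023) proved uniqueness and asymptotic normality of the global maximizer in the regular case, under a second order condition with $k^{1/2}A(n/k)$ convergent. Zhang and Shaby (2020) studied uniqueness for samples from an exact extreme value distribution. For Hill's estimator, normality without a second order condition has a longer history; see Csörgő and Mason (1985) and Haeusler and Teugels (1985). Our threshold-dependent centering, and the form of our conditions on $k$, are modeled on that literature. Even for Hill's estimator, a deterministic centering does not give normality over the whole model; see Csörgő and Viharos (1997).

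We study the estimators of WPQX under (1.2) and (1.3) only. Thus $F$ need not be continuous, and the bias may dominate the random error. Theorem 1 settles the uniqueness question. Theorem 2 describes both estimators, conditionally on the threshold, for all α > 0. Under (1.1), Theorem 3 replaces the second order condition and (1.4) by conditions that are necessary and sufficient.

Section 2 states the results, Section 3 compares them with (1.4) and gives examples, and Section 4 contains the proofs.

## 2. Methodologies and Main Results

Write $(\theta_0,\alpha_0)$ for the true value, and put $\lambda=1/\alpha_0$. For $\theta>X_{n,n}$ let
$$R_j=\frac{\theta-X_{n,n-k}}{\theta-X_{n,n-j+1}},\qquad M=\frac1k\sum_{j=1}^k\log R_j,\qquad g=R_1+(1-M)\sum_{j=2}^kR_j-k-2M.\tag{2.1}$$
Suppose $X_{n,n-1}<X_{n,n}$. For fixed θ, the unique maximizer of $L_1$ is $\alpha=1/M$, $c=\{(k+1)/n\}(\theta-X_{n,n-k})^{-\alpha}$. Up to a constant, the profile log-likelihood and its derivative are
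$$\ell(\theta)=-k\log M+\sum_{j=2}^k\log R_j-(k+1)\log(\theta-X_{n,n-k}),\qquad \ell'(\theta)=\frac{g(\theta)}{M(\theta)(\theta-X_{n,n-k})}.\tag{2.2}$$
As WPQX observed, $g(X_{n,n}+)=\infty$ and $g(\theta)<0$ for large θ. Their estimator $\tilde\theta$ is the smallest zero of $g$, and $\tilde\alpha=1/M(\tilde\theta)$ and $\tilde c$ are the corresponding maximizers.

### 2.1. Uniqueness of the estimators

**Theorem 1.** *(i) Assume (1.2) and (1.3). With probability tending to one, $g$ has exactly one zero, and $(\tilde\theta,\tilde c,\tilde\alpha)$ is the unique global maximizer of $L_1$.*

*(ii) For every $k\ge8$ and $n>k+1$, there is a nonempty open set of samples for which $g$ has at least three zeros and the smallest zero does not maximize $\ell$.*

### 2.2. Estimating θ and α jointly

Let $Q$ be the quantile function of $\theta_0-X_1$, and write $X_i=\theta_0-Q(U_i)$ with independent uniform $U_i$. Let $U$ be the $(k+1)$th smallest $U_i$. For continuous $F$ this is $1-F(X_{n,n-k})$. We measure errors in units of $d_n=\theta_0-X_{n,n-k}=Q(U)$:
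$$\tilde s=\frac{\tilde\theta-\theta_0}{d_n},\qquad W_j=\frac{\theta_0-X_{n,n-j+1}}{d_n}.$$
The bias is expressed through
$$\mu(u)=\int_0^1\log\frac{Q(u)}{Q(uv)}\,dv,\qquad b(u)=1-\mu(u)-\Big\{\int_0^1\frac{Q(u)}{Q(uv)}\,dv\Big\}^{-1},$$
where $1/\infty=0$.

Given $U=u$, put $q(v)=Q(uv)/Q(u)$ and $a=q(1/k)$. Let $W=q(V)$ with $V$ uniform on $(0,1)$. For $s\ge-1/2$ define
$$f_s(w)=\frac{1+s}{\max(w+s,a)},\quad r(s)=Ef_s(W),\quad m(s)=E\log f_s(W),\quad \psi(s)=\{1-m(s)\}r(s)-1.$$
The centering for $\tilde s$ is
$$s_n=\begin{cases}\sup\{s\in[-1/2,1]:\psi(s)\ge0\},&\alpha_0>1,\\ \sup\{s\in(0,1]:\psi(s)+1/(ks)\ge0\},&\alpha_0=1,\end{cases}$$
with $\sup\emptyset=-1/2$. Let $I_p(t)=E(W+t)^{-p}$. The scale is $\sigma_n=\sigma(s_n\vee a)$, where
$$\sigma(t)=\begin{cases}\lambda^{-1}(1-\lambda)(1-2\lambda)^{1/2}k^{-1/2},&\alpha_0>2,\\ \{kI_2(t)\}^{-1/2},&1\le\alpha_0\le2.\end{cases}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $Z$ and $Z'$ be standard normal, with $Z$, $Z'$ and $(\Gamma_j)$ independent. For $1<\alpha_0<2$, $\beta\in\mathbb R$ and $x>-\Gamma_1^\lambda$, put
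$$T(x)=\lim_{K\to\infty}\Big\{\sum_{j\ge2,\ \Gamma_j\le K}\frac1{\Gamma_j^\lambda+x}-\frac{K^{1-\lambda}}{1-\lambda}\Big\},\qquad \Psi_\beta(x)=\frac1{\Gamma_1^\lambda+x}+(1-\lambda)T(x)+\beta .$$
The limit $T(0)$ exists by martingale convergence, and $T(x)-T(0)=-\sum_{j\ge2}x\Gamma_j^{-\lambda}(\Gamma_j^\lambda+x)^{-1}$. Hence $\Psi_\beta$ decreases strictly from ∞ to −∞. Its zero $\xi_\beta$ is strictly increasing in β. Set $\xi_{-\infty}=-\Gamma_1^\lambda$ and $\xi_\infty=\infty$.

For $\alpha_0<1$, define $\Psi_0$ by the same formula with $T(x)=\sum_{j\ge2}(\Gamma_j^\lambda+x)^{-1}$. Then $(\Gamma_1^\lambda+x)\Psi_0(x)$ decreases strictly from 1 to −∞, and $\xi_0$ again denotes the zero.

**Theorem 2.** *Assume (1.2) and (1.3). Let $u_n\to0$ be any sequence in $(0,1)$, and condition on $U=u_n$. There are random variables $Z_n$ and $Z_n'$ such that, for every $\alpha_0>0$,*
$$\tilde\alpha^{-1}=m(\tilde s)+\lambda k^{-1/2}Z_n'+o_p(k^{-1/2}),\tag{2.3}$$
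*and the following statements hold.*

*(i) If $\alpha_0\ge2$, then*
$$\tilde s=\max(s_n+\sigma_nZ_n,\,-W_1)+o_p(\sigma_n).$$

*(ii) If $1<\alpha_0<2$ and $\beta_n:=ka\,b(u_n)/(1-\lambda)\to\beta\in[-\infty,\infty]$, then $\tilde s/a\xrightarrow{d}\xi_\beta$. When $\beta=\infty$, moreover, $s_n/a\to\infty$ and*
$$\tilde s=s_n+\sigma_nZ_n+o_p(\sigma_n).$$

*(iii) Let $\alpha_0=1$. If $s_n=O(a)$, then $\tilde s=s_n-W_1+o_p(a)$. If $s_n/a\to\infty$, then $\kappa_n:=\{1-m(s_n)\}s_n^2/\sigma_n^2$ satisfies $\liminf\kappa_n\ge0$, and*
$$\tilde s=s_n+\frac{\kappa_n\sigma_nZ_n-W_1+o_p(a+|\kappa_n|\sigma_n)}{1+\kappa_n}.$$

*(iv) If $\alpha_0<1$, then $\tilde s/a\xrightarrow{d}\xi_0$.*

*Here $(Z_n',W_1/a)\xrightarrow{d}(Z',\Gamma_1^\lambda)$. This convergence is joint with $Z_n\xrightarrow{d}Z$ wherever $Z_n$ occurs, and with the convergence of $\tilde s/a$ in (ii) and (iv).*

**Remark 1.** (a) The cases are exhaustive, in that every subsequence has a further subsequence covered by one of them. Since $U\to0$ in probability, (2.3), (i) and (iv) also hold unconditionally. As $ad_n/Q(1/n)\to1$ in probability, (iv) gives $(\tilde\theta-\theta_0)/Q(1/n)\xrightarrow{d}\xi_0$ under (1.2) and (1.3) alone.

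(b) If $\alpha_0\ge2$ and $s_n/a\to x\in(-\infty,0)$, then $\sigma_n=o(a)$, and (i) gives the censored limit $\tilde s/a\xrightarrow{d}\max(x,-\Gamma_1^\lambda)$. So nonnormal limits occur in the regular case too.

### 2.3. Selection of the sample fraction

Now assume (1.1). The following table defines a normalized error $Y_n$, a weight $w_k$, and limits $Y(B)$ for $B\in[-\infty,\infty]$.

| Case | $Y_n/(\tilde\theta-\theta_0)$ | $w_k$ | $Y(B)$ |
|---|---|---|---|
| $\alpha_0>2$ | $(cn)^\lambda k^{1/2-\lambda}$ | $k^{1/2}$ | $\frac{(1-\lambda)\sqrt{1-2\lambda}}{\lambda}Z+\frac{(1-\lambda)(1-2\lambda)}{\lambda^3}B$ |
| $\alpha_0=2$ | $(cn\log k)^{1/2}$ | $(k/\log k)^{1/2}$ | $Z+4B$ |
| $1<\alpha_0<2$ | $(cn)^\lambda$ | $k^{1-\lambda}$ | $\xi_{B/(1-\lambda)}$ |
| $\alpha_0=1$ | $cn$ | $\log k$ | $(1-B)^{-1}-\Gamma_1$ if $B<1$, and ∞ otherwise |
| $\alpha_0<1$ | $(cn)^\lambda$ | $0$ | $\xi_0$ |

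**Theorem 3.** *Assume (1.1) and (1.3).*

*(i) If $w_kb(U)\to B$ in probability for a constant $B\in[-\infty,\infty]$, then $Y_n\xrightarrow{d}Y(B)$.*

*(ii) We have $Y_n\xrightarrow{d}Y(0)$ if and only if*
$$w_k\,b\Big(\frac{k+x\sqrt k}{n}\Big)\to0\quad\text{for every }x\in\mathbb R.\tag{2.4}$$

*(iii) We have*
$$\big(Y_n,\sqrt k(\tilde\alpha^{-1}-\lambda)\big)\xrightarrow{d}\Big(Y(0),\ \lambda Z'-1_{\{\alpha_0>2\}}\frac{\lambda}{1-\lambda}Y(0)\Big),\tag{2.5}$$
*where the last term is absent for $\alpha_0\le2$, if and only if (2.4) holds and*
$$\sqrt k\Big\{\mu\Big(\frac{k+x\sqrt k}{n}\Big)-\lambda\Big\}\to0\quad\text{for every }x\in\mathbb R.\tag{2.6}$$

**Remark 2.** Conditioning on $\Gamma_1$ shows that $\xi_0$ has the distribution $\Lambda_\lambda$ of WPQX. Thus (2.5) is the conclusion of their Theorem 3, with two corrections. The off-diagonal entry in their (2.18) should be negative, namely $-(1-\lambda)(1-2\lambda)/\lambda$. The factor $c$ in their (2.10) should be $c^{1/2}$, as scale equivariance also shows.

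## 3. Examples and Further Discussions

### 3.1. Comparisons with the second order theory

Under (1.1), write $Q(u)=(u/c)^\lambda\{1+\delta(u)\}$ and $\delta^*(u)=\sup_{v\le u}|\delta(v)|$. Then $\mu(u)-\lambda=O(\delta^*(u))$, and $b(u)=O(\delta^*(u))$ if $\alpha_0\ge1$. So (2.5) holds whenever $\sqrt k\,\delta^*(2k/n)\to0$. Such sequences $k$ exist for every $F$ satisfying (1.1).

Suppose next that δ has constant sign near zero and $|\delta|$ varies regularly there with index $-\rho>0$. This is the case under the second order condition of WPQX with ρ < 0, and then $|\delta(1/t)|\asymp|A(t)|$ by Lemma 4 of their supplement. Uniformly in $v\in(0,1]$,
$$Q(u)/Q(uv)=v^{-\lambda}\big[1+\delta(u)\{1-v^{-\rho}+o(1)\}\big].$$
Integration gives
$$\mu(u)-\lambda\sim\frac{-\rho}{1-\rho}\delta(u),\qquad\text{and}\qquad b(u)\sim\frac{-\lambda\rho^2}{(1-\rho)(1-\lambda-\rho)}\delta(u)\quad\text{if }\alpha_0\ge1.$$
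In this setting (1.4) is necessary for the joint limit, while the endpoint limit holds exactly when $w_kA(n/k)\to0$.

If $1\le\alpha_0<2$ and $w_k|A(n/k)|\to\infty$, the sign of δ decides the outcome. For δ > 0 we get $Y_n\xrightarrow{d}-\Gamma_1^\lambda$, the limit of the sample maximum. For δ < 0 we get $Y_n\to\infty$ in probability.

### 3.2. Two examples with α = 1

For the reverse exponential distribution, $Q(u)=-\log(1-u)$ and $b(u)\sim-u/4$. Condition (1.4) requires $k=o(n^{2/3})$. By Theorem 3, $n(\tilde\theta-\theta_0)\xrightarrow{d}1-\Gamma_1$ if and only if $k\log k=o(n)$. If $(k\log k)/n\to\zeta$, the limit is $(1+\zeta/4)^{-1}-\Gamma_1$.

Both random terms in Theorem 2(iii) can contribute. Take $Q(u)=ue^{-u}$ and $u_n\log k=2(1-h)$, where $h\sim(\log k)^{-2/3}$. Then $q(v)=ve^{u_n(1-v)}$. At $s=x/(kh)$, with $x>0$ fixed,
$$1-m(s)=u_n/2+O(s\log k),\qquad r(s)=\log k+O(\log\log k).$$
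So $\psi(s)+1/(ks)=h\{1/x-1+o(1)\}$, and this function has a zero asymptotic to $1/(kh)$. The proof of Theorem 2(iii) applies to any sequence of zeros tending to 0, so $s_n\sim1/(kh)$ as well. Since $I_2(s_n)\sim1/s_n$, we find $\kappa_n\to0$ and $k\kappa_n\sigma_n\to1$. Therefore $k(\tilde s-s_n)\xrightarrow{d}Z-\Gamma_1$.

## 4. Proofs of Theorems 1, 2 and 3

### 4.1. Some notation and lemmas

We condition on $U=u_n\to0$ unless stated otherwise, and write $\mu=\mu(u_n)$. Then $W_j=q(V_j)$, where $V_1<\cdots<V_k$ are the order statistics of $k$ independent uniform variables. As in LePage, Woodroofe and Zinn (1981), we take $V_j=\Gamma_j/\Gamma_{k+1}$. We regard $R_j$, $M$ and $g$ as functions of $s=(\theta-\theta_0)/d_n>-W_1$, so that $R_j=(1+s)/(W_j+s)$.

The symbols $o$, $O$, $\sim$, $\asymp$ and the constants $C$ refer to a fixed path with $\Gamma_j/j\to1$. Sequences $s$ may depend on the path. A statement proved for all sequences in a range therefore holds uniformly over that range.

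Let $H$ be the distribution function of $W$. Then $H(w)=P\{\theta_0-X_1\le wQ(u_n)\}/u_n$ for $w<1$, and $Q$ varies regularly at zero with index λ. Potter's bounds (Bingham, Goldie and Teugels (1987), Section 1.5) give, for each η > 0, all large $n$, and all $x,v\in(0,1]$,
$$\tfrac12x^{\lambda+\eta}\le\frac{q(xv)}{q(v)}\le2x^{\lambda-\eta},\qquad \tfrac12x^{\alpha_0+\eta}\le\frac{H(xv)}{H(v)}\le2x^{\alpha_0-\eta}.\tag{4.1}$$
The two ratios tend to $x^\lambda$ and $x^{\alpha_0}$, uniformly in $v$ and locally uniformly in $x$. Consequently $a=k^{-\lambda+o(1)}$, $kH(a)\to1$, and
$$W_j/a\to\Gamma_j^\lambda\ \text{ for fixed }j,\qquad \lim_{j_0\to\infty}\limsup_{n\to\infty}\max_{j_0\le j\le k}\Big|\frac{W_j}{q(j/k)}-1\Big|=0.\tag{4.2}$$

Call a sequence $s$ *admissible* if $s\to0$ and $s\ge-Ca$ for some $C$. For such a sequence put $t=s\vee a$ and $N(t)=kt^2I_2(t)$. Every sequence $s\to0$ with $s>-W_1$ is admissible. Let $\hat r$, $\hat m$ and $\hat\psi$ be $r$, $m$ and ψ with $H$ replaced by the empirical distribution function $\hat H$ of $W_1,\dots,W_k$.

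**Lemma 1.** *Let $a\le t\to0$ and $p>0$.*

*(a) $I_p(t)\to(1-p\lambda)^{-1}$ if $p<\alpha_0$, and $I_p(t)\to\infty$ otherwise.*

*(b) $t^pI_p(t)/H(t)$ has a positive limit, which is finite if and only if $p>\alpha_0$.*

*(c) $I_p(t)=t^{-(p-\alpha_0)_++o(1)}$.*

*In particular, $kt^pI_p(t)$ is bounded away from zero, and it tends to infinity if $p\le\alpha_0$ or $t/a\to\infty$.*

*Proof.* For (a) and (b), apply (4.1) with dominated convergence or Fatou's lemma to
$$I_p(t)=\int_0^1\{q(v)+t\}^{-p}dv,\qquad \frac{t^pI_p(t)}{H(t)}=p\int_0^\infty\frac{H(tx)}{H(t)}(1+x)^{-p-1}dx.$$
For $p\ne\alpha_0$, (c) follows from (a), (b) and $H(t)=t^{\alpha_0+o(1)}$. For $p=\alpha_0$, use $2^{-p}\le I_p(t)\le t^{-\eta}I_{p-\eta}(t)$. □

**Lemma 2.** *Let $s$ be admissible and $p>0$. In statements about $R_j$ or $M$, assume also $s>-W_1$.*

*(a) $R_2\asymp1/t$, $\ \sum_{j\ge2}R_j^p=\sum_jf_s(W_j)^p+O(t^{-p})$, and $0\le M-\hat m(s)\le Ck^{-1}\log R_1$.*

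*(b) Each of $kEf_s(W)^p$, $\sum_jf_s(W_j)^p$ and $\sum_{j\ge2}R_j^p$ is $\asymp kI_p(t)$. If $kt^pI_p(t)\to\infty$, each is $\sim kI_p(t)$, and $E|f_s(W)-(W+t)^{-1}|^p=o(I_p(t))$.*

*(c) $m(s)\to\lambda$ and $\hat m(s)\to\lambda$.*

*(d) $m(0)=\mu+O(1/k)$. If $\alpha_0<2$ and $s=O(a)$, then $m(s)=\mu+o(k^{-1/2})$.*

*Proof.* On $(0,1]$ we have $1\le f_s(w)\le C/(w+t)$. Also $(w+t)f_s(w)=1+o(1)+O(1/K)$ uniformly in $w\ge Ka$, for large $K$.

(a) We have $\max(W_2-W_1,s)\le W_2+s\le Ct$ and $W_2-W_1\asymp a$, so $R_2\asymp1/t$. Next, $1\le f_s(W_j)\le R_j\le R_1$. Moreover $R_j=f_s(W_j)$ unless $W_j+s<a$, which happens for boundedly many $j$. The other two claims follow.

(b) For fixed $j_0$, the terms with $j\le j_0$, or the part $V\le j_0/k$ of the expectation, contribute $O(t^{-p})$. For $j>j_0$, by (4.2), we may replace $f_s(W_j)$ by $\{q(j/k)+t\}^{-1}$, with a relative error that is arbitrarily small when $j_0$ and $n$ are large. Likewise $f_s(W)$ may be replaced by $(W+t)^{-1}$ on $V>j_0/k$. By monotonicity, $\sum_j\{q(j/k)+t\}^{-p}$ differs from $kI_p(t)$ by at most $t^{-p}$. This proves the upper bounds, and all claims when $kt^pI_p(t)\to\infty$. Along subsequences on which $kt^pI_p(t)$ is bounded, the lower bounds hold because each quantity is at least $t^{-p}/C$.

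(c) Both $\log f_s(q(v))$ and $\log f_s(W_{\lceil kv\rceil})$ tend to $-\lambda\log v$ and are dominated by $C(1-\log v)$. Integrate over $v$.

(d) By (4.1), $\mu-m(0)=\int_0^aH(w)w^{-1}dw=O(H(a))$. For $s=O(a)$ and $0<p\le1$,
$$|\log f_s(w)+\log w|\le C\log(1+a/w)\le C'(a/w)^p.$$
If $\alpha_0<2$, choose such a $p$ in $(\alpha_0/2,\alpha_0)$. Then $EW^{-p}=O(1)$ and $a^p=o(k^{-1/2})$. □

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. Then $\limsup_n\sup_{[\varepsilon,1]}\psi<0$, and $g<0$ on $[\varepsilon,\infty)$ for all large $n$.*

*Proof.* Uniformly on $[\varepsilon,1]$, $\psi(s)$ tends to
$$\psi_\infty(s)=(1-\nu)Ee^{h(\Gamma_1)}-1,\qquad h(x)=\log\frac{1+s}{e^{-\lambda x}+s},\quad \nu=Eh(\Gamma_1).$$
We show that $\psi_\infty(s)<0$ for every $s>0$, using the single crossing argument of reliability theory (Barlow and Proschan (1975)). We may assume ν < 1. The function $h$ is increasing and strictly concave, and $h(0)=0$. Since $E\{\nu\Gamma_1-h(\Gamma_1)\}=0$, the function $\nu x-h(x)$ is negative on some interval $(0,x_0)$ and positive beyond $x_0$. For positive $x\ne x_0$,
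$$e^{\nu x}-e^{h(x)}>e^{h(x)}\{\nu x-h(x)\}\ge e^{h(x_0)}\{\nu x-h(x)\}.$$
Taking expectations gives $Ee^{h(\Gamma_1)}<1/(1-\nu)$, as required.

Now put $z=1/(1+s)$, so that $R_j=\{1-z(1-W_j)\}^{-1}$ and
$$g=k\phi_n(z)+M(R_1-2),\qquad \phi_n(z)=(1-M)\frac1k\sum_{j=1}^kR_j-1.$$
The functions $\phi_n$ are analytic in $|z|<1$ and vanish to second order at 0. Since $\hat H$ converges weakly to the law of $V^\lambda$, they converge locally uniformly to a function φ, and $\phi(z)=\psi_\infty(1/z-1)$ on $(0,1)$. The coefficient of $z^2$ in φ is
$$\tfrac12E(1-V^\lambda)^2-\{E(1-V^\lambda)\}^2=-\frac1{(\alpha_0+1)^2(\alpha_0+2)}<0 .$$
Hence $\phi_n(z)\le-z^2/C$ on $[0,1/(1+\varepsilon)]$ for large $n$. The term $M(R_1-2)$ is nonpositive for $z\le1/2$ and is bounded on the whole interval. So $g<0$ there. □

Lemma 3 implies that $s_n\vee0\to0$ when $\alpha_0\ge1$. For $\alpha_0>1$, put
$$J(t)=\frac{\lambda^3}{(1-2\lambda)(1-\lambda)^2}\ \text{ if }\alpha_0>2,\qquad J(t)=(1-\lambda)I_2(t)\ \text{ if }1<\alpha_0\le2 .$$
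Derivatives in the next lemma are right derivatives.

**Lemma 4.** *Let $\alpha_0\ge1$ and let $s$ be admissible. Then $m'(s)$ and $\hat m'(s)$ are $\sim1-I_1(t)$, and $\hat r'(s)=O(I_2(t))$. If $N(t)\to\infty$, then $r'(s)$ and $\hat r'(s)$ are $\sim I_1(t)-I_2(t)$. If in addition $\alpha_0>1$, then $\psi'(s)$ and $\hat\psi'(s)$ are $\sim-J(t)$.*

*Proof.* The quantity $(1+s)\partial_sf_s(w)$ equals $f_s(w)-f_s(w)^2$ if $w+s\ge a$, and equals $f_s(w)$ otherwise. The exceptional set has mass $O(1/k)$ under both $H$ and $\hat H$, and $f_s=O(1/t)$. Now use Lemma 2(b), noting that $ktI_1(t)\to\infty$. There is no cancellation of leading terms, because $\liminf I_1>1$ and $I_2\ge I_1^2$.

Finally, $\psi'=(1-m)r'-m'r$, and similarly for $\hat\psi'$. For $\alpha_0>2$ this tends to $-\lambda/(1-2\lambda)+\lambda/(1-\lambda)^2=-J$. For $1<\alpha_0\le2$ the first term dominates. □

Define $Z_n'=k^{-1/2}\sum_j(-\log V_j-1)$, and
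$$Z_n(t)=\begin{cases}\dfrac1{kJ(t)\sigma(t)}\displaystyle\sum_j\Big\{(1-\lambda)V_j^{-\lambda}-1+\frac{\lambda(\log V_j+1)}{1-\lambda}\Big\},&\alpha_0>2,\\[2ex] \sigma(t)\displaystyle\sum_j\{(W_j+t)^{-1}-I_1(t)\},&1\le\alpha_0\le2.\end{cases}$$
In Theorem 2 we take $Z_n=Z_n(s_n\vee a)$.

**Lemma 5.** *(a) For any constant $C$ and any numbers $\varepsilon_n\downarrow0$,*
$$\sup_{-Ca\le s\le\varepsilon_n}\big|\sqrt k\{\hat m(s)-m(s)\}-\lambda Z_n'\big|=o_p(1).$$
*Also $Z_n'\xrightarrow{d}Z'$, jointly with any fixed measurable function of $(\Gamma_j)$.*

*(b) Let $\alpha_0\ge1$, and let $s$ be deterministic and admissible with $N(t)\to\infty$. Then $(Z_n(t),Z_n')\xrightarrow{d}(Z,Z')$ in the same joint sense. Moreover,*
$$k\{\hat r(s)-r(s)\}=\{Z_n(t)+o_p(1)\}/\sigma(t)\quad\text{if }\alpha_0\le2,$$
$$\hat\psi(s)-\psi(s)=J(t)\sigma(t)\{Z_n(t)+o_p(1)\}\quad\text{if }\alpha_0>1.$$

*Proof.* Put $h_s(w)=\log f_s(w)+\log w$. Then
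$$\int h_s\,d(\hat H-H)=-\int_0^1(\hat H-H)(w)h_s'(w)\,dw.$$
Over the range in (a), $\sup_s|h_s'(w)|$ is at most $C'/w$ and tends to zero for each $w$. Since $E\sqrt k|\hat H-H|\le H^{1/2}$, (4.1) and dominated convergence show that the integral is $o_p(k^{-1/2})$ uniformly in $s$. Also $\log q(v)\to\lambda\log v$ in $L^2(0,1)$. This proves the expansion in (a).

If $\alpha_0>2$, the summand in braces in $Z_n(t)$ has mean zero and variance $\lambda^4(1-2\lambda)^{-1}(1-\lambda)^{-2}=kJ^2\sigma^2$. It is uncorrelated with $\log V$. Further, $f_s(q(v))\to v^{-\lambda}$ in $L^2(0,1)$ by dominated convergence.

If $1\le\alpha_0\le2$, the normalized summands are bounded by $N(t)^{-1/2}\to0$. Lemma 1 gives $I_1^2/I_2\to0$, so $\operatorname{Var}Z_n(t)\to1$. The function $\{q(v)+t\}^{-1}I_2^{-1/2}$ is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$. So $\operatorname{Cov}(Z_n(t),Z_n')\to0$. The expansion of $\hat r-r$ follows from the last claim of Lemma 2(b).

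In both cases Lindeberg's theorem gives the joint normal limit. The expansion of $\hat\psi-\psi$ follows from
$$\hat\psi-\psi=(1-m)(\hat r-r)-\hat r(\hat m-m).$$

It remains to prove independence from $(\Gamma_j)$. Write a linear combination of the statistics concerned as $\sum_j\zeta_n(V_j)$, and let χ be bounded with compact support. Lindeberg's condition gives
$$E\big(e^{i\zeta_n(V)}-1\big)\big(e^{i\chi(kV)}-1\big)=o(1/k).$$
So $E\exp[i\sum_j\{\zeta_n(V_j)+\chi(kV_j)\}]$ factorizes in the limit. Since $kV_j\to\Gamma_j$, the convergence holds jointly with the sequence $(\Gamma_j)$, with independent limits. That sequence does not depend on $n$, so the same is true for its measurable functions. □

**Lemma 6.** *Let $1<\alpha_0<2$, and let $B$ be a random variable in $[-\infty,\infty]$ independent of $(\Gamma_j)$. If $\xi_B\overset d=\xi_0$, then $B=0$ almost surely.*

*Proof.* Constants in this proof are nonrandom. For $x\ge1$, put
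$$p(x)=P(\xi_0>x)=P\{\Psi_0(x)>0\},\qquad T^*(x)=T(x)+(\Gamma_1^\lambda+x)^{-1}.$$
Then $0\le\Psi_0(x)-(1-\lambda)T^*(x)\le1/x$. By scaling, there are $c_0,c_1>0$ with
$$\int_0^\infty\{v^{-\lambda}-(v^\lambda+x)^{-1}\}dv=c_0x^{\alpha_0-1},\qquad\int_0^\infty(v^\lambda+x)^{-2}dv=c_1x^{\alpha_0-2}.$$
Thus $T^*(x)+c_0x^{\alpha_0-1}$ is the compensated Poisson integral of $(v^\lambda+x)^{-1}$. Chernoff's bound with parameter $\varepsilon x$, $0<\varepsilon\le1$, gives
$$p(x)\le C\exp\{-(\varepsilon c_0-\varepsilon^2c_1)x^{\alpha_0}\}.$$
Since $\alpha_0>1$, $p$ decays faster than any exponential.

The part of the compensated integral over $(1,\infty)$ has variance tending to zero. Independently of it, each point in $(0,1]$ adds at least $1/(1+x)$. Hence, for large $x$,
$$p(x)\ge\tfrac12P\{\text{Poisson}(1)\ge Cx^{\alpha_0}\}\ge\exp(-C'x^{\alpha_0}\log x).$$

Fix β > 0 and put $G(x)=\sum_j(\Gamma_j^\lambda+x)^{-2}$. Chernoff's bound with parameter $x^2$ gives
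$$P\{G(x)\ge\beta\}\le\exp(-\beta x^2+2c_1x^{\alpha_0})=o(p(x)),$$
because $\alpha_0<2$. Since $\Psi_\beta(x+1)\ge\Psi_0(x)-G(x)+\beta$, we obtain, for large $x$,
$$p(x+1)=P(\xi_B>x+1)\ge\tfrac12P(B\ge\beta)\,p(x).$$
The decay of $p$ forces $P(B\ge\beta)=0$. So $B\le0$, and $\xi_B\le\xi_0$. Equality of the laws now gives $\xi_B=\xi_0$ almost surely, and hence $B=0$. □

### 4.2. Proof of Theorem 1

*Part (i).* By (4.2), $W_1<W_2$ for large $n$, so $g$ has a zero. By Lemma 3, every sequence $s$ of zeros tends to 0 and is therefore admissible. We show that $g'(s)<0$ eventually, along every such sequence.

Put $S_p=\sum_{j\ge2}R_j^p$, $D=S_2/S_1$ and $S=(S_1+2)/k$. Note that $1\le D\le R_2\le R_1$. Since $(1+s)R_j'=-R_j(R_j-1)$,
$$-(1+s)g'=R_1(R_1-1)+(1-M)(S_2-S_1)-(R_1+S_1-k)S.$$
At a zero, $(1-M)S_1=k+2M-R_1$. Substituting this gives
$$-(1+s)g'\ge R_1(R_1-D-S)+k\{D-1-S(S-1)\}.\tag{4.3}$$
Because $R_1\ge D$, the first term is at least $-S(D+S)$.

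**Case 1: $\alpha_0>2$.** By Lemmas 1 and 2, $D\to(1-\lambda)/(1-2\lambda)$ and $S\to1/(1-\lambda)$. The expression in braces tends to $J>0$, so (4.3) is eventually positive.

**Case 2: $1\le\alpha_0\le2$.** Here $S\sim I_1(t)=k^{o(1)}$ and $D/S^2\asymp I_2(t)/I_1(t)^3\to\infty$. The right side of (4.3) is at least $kD\{1-o(1)\}$.

**Case 3: $\alpha_0<1$.** Now $M\ge\hat m(s)\to\lambda>1$, so $g=0$ implies $S_1\le CR_1$. If $s/a\to\infty$ along a subsequence, then $R_j/R_1\to1$ for each fixed $j$, which contradicts this bound. Hence $s=O(a)$, and
$$D/R_1\le R_2/R_1=1-\frac{W_2-W_1}{W_2+s}\le1-1/C.$$
As $S=O(R_1/k)$, the right side of (4.3) is at least $R_1^2\{1/C-O(1/k)\}$.

So for large $n$ every zero of $g$ is a strict downcrossing, and there is only one. We record that
$$g>0\text{ on }(-W_1,\tilde s),\qquad g<0\text{ on }(\tilde s,\infty),\qquad\tilde s\to0.\tag{4.4}$$
By (2.2), $\tilde\theta$ is the unique maximizer of $\ell$. The conditional probability of these events tends to one along every sequence $u_n\to0$. Since $U\to0$ in probability, so does the unconditional probability.

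*Part (ii).* Put $\varepsilon=e^{-2k}$. Take $X_{n,n}=1$, $X_{n,n-1}=1-\varepsilon$, and all other observations zero. Then
$$M=k^{-1}\log(R_1R_2),\qquad g=R_1+R_2-2-M(k+R_2).$$
At $\theta=1+\varepsilon$ we have $R_1=2R_2$ and $M>3$, so $g<0$. At θ = 2 we have $R_1=2$ and $1.99<R_2<2$, so $g>1.99-(1+2/k)\log4>0$. With the signs of $g$ at the two ends of its domain, this gives three zeros, the smallest of which lies in $(1,1+\varepsilon)$.

On that interval, monotonicity of each term gives
$$\ell(\theta)\le-k\log M(1+\varepsilon)+\sum_{j\ge2}\log R_j(X_{n,n})-(k+1)\log(X_{n,n}-X_{n,n-k})<k(2-\log3)<k.$$
On the other hand, $\ell(2)\ge k\log\{k/(2\log4)\}-0.01>k$ for $k\ge8$. The quantities in these strict inequalities are continuous in the sample, so the inequalities persist in a neighborhood of it. □

### 4.3. Proof of Theorem 2

As in the proof of WPQX for known α, we locate $\tilde s$ by finding the sign of the score at test points. Relation (4.4) makes this possible when α is unknown.

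*Proof of (2.3).* At $\tilde s$,
$$R_1\le k+M(S_1+2)\le k+C(k/a)\log R_1,$$
so $\log R_1=O(\log k)$. Lemma 2(a) gives $\tilde\alpha^{-1}=\hat m(\tilde s)+O(k^{-1}\log k)$. Since $-W_1<\tilde s\to0$ and $W_1=O_p(a)$, Lemma 5(a) yields (2.3).

*Two expansions.* Let $\alpha_0\ge1$, and let $s>-W_1$ be admissible with $\log R_1=O(\log k)$. Lemma 2 gives
$$g(s)=R_1+k\hat\psi(s)+O\big(|1-\hat m(s)|/t+I_1(t)\log k\big).\tag{4.5}$$

Now let $\alpha_0>1$. Take a deterministic admissible $s^*$ such that $t=s^*\vee a$ has $N(t)\to\infty$, and write $\sigma=\sigma(t)$ and $J=J(t)$. Then $\sigma=o(t)$ and $kJ\sigma\asymp1/\sigma$. Both $1/t$ and $\log k$ are $o(1/\sigma)$. On the event $\{\liminf(s^*+W_1)/t>0\}$, we have $R_1(s^*+y\sigma)=O(1/t)$ for each fixed $y$. On this event, (4.5) and Lemmas 4 and 5 give
$$\frac{g(s^*+y\sigma)}{kJ\sigma}=\frac{\psi(s^*)}{J\sigma}+Z_n(t)-y+o_p(1).\tag{4.6}$$
If $\psi(s^*)=0$, then (4.4) and (4.6), applied on a fine finite grid of values of $y$, show that on the same event
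$$\tilde s=s^*+\sigma Z_n(t)+o_p(\sigma).\tag{4.7}$$

**Case 1: $\alpha_0\ge2$.** Here $N(t)\to\infty$ always. Passing to a subsequence, assume $s_n/a\to x_0\in[-\infty,\infty]$. Almost surely $x_0\ne-\Gamma_1^\lambda$.

If $x_0>-\infty$, then $s_n$ is admissible and $\psi(s_n)=0$. On $\{x_0>-\Gamma_1^\lambda\}$, (4.7) applies with $s^*=s_n$. On this event the maximum in (i) equals its first entry with probability tending to one.

On $\{x_0<-\Gamma_1^\lambda\}$ we have $t=a$, and the maximum equals $-W_1$ with probability tending to one. Fix η > 0 and take $s=-W_1+\eta\sigma_n$. For some ε > 0 depending on the path, eventually $s-\varepsilon a>s_n$, so that $\psi(s-\varepsilon a)<0$. Lemma 4 then gives $\psi(s)\le-\{\varepsilon+o(1)\}aJ$. By Lemmas 4 and 5,
$$\hat\psi(s)-\psi(s)=\hat\psi(0)-\psi(0)+o(aJ)=o_p(aJ).$$
Also $R_1(s)=O(1/\sigma_n)=o(kaJ)$. By (4.5), $g(s)<0$ with probability tending to one. Thus $-W_1<\tilde s<-W_1+\eta\sigma_n$, which proves (i).

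**Case 2: $1<\alpha_0<2$.** Put $r_0=E(1/W)$, so that $r_0\to1/(1-\lambda)$ and $(1-\mu)r_0-1=r_0b(u_n)$. Fix $x$, let $s=xa$, and work on $\{x>-\Gamma_1^\lambda\}$. Write
$$ag(s)=aR_1+(1-M)\,a(S_1-kr_0)+ka\{(1-M)r_0-1\}-2aM.$$
By Lemmas 2 and 5, $M=\mu+O_p(k^{-1/2})$. Since $\sqrt k\,a\to0$, the third term is $\beta_n\{1+o(1)\}+o_p(1)$.

We claim that $a(S_1-kr_0)\to T(x)$ in probability. The factor $1+s$ in $S_1$ may be dropped, because $ka^2\to0$. For fixed $K$, (4.1) and (4.2) give, almost surely,
$$\sum_{j\ge2,\ kV_j\le K}\frac a{W_j+s}-ka\int_0^{K/k}\frac{dv}{q(v)}\to\sum_{j\ge2,\ \Gamma_j\le K}\frac1{\Gamma_j^\lambda+x}-\frac{K^{1-\lambda}}{1-\lambda}.$$
When $kV_1\le K$, what remains is
$$\sum_{kV_j>K}\frac a{W_j+s}-ka\int_{K/k}^1\frac{dv}{q(v)}.$$
For large $K$, the absolute mean and the variance of this expression are at most
$$Cka^2\int_{K/k}^1q(v)^{-2}dv\le C'\int_K^\infty v^{-2\lambda+2\eta}dv.$$
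For small η this tends to zero as $K\to\infty$, which proves the claim. Hence
$$ag(xa)=\Psi_0(x)+\beta_n\{1+o(1)\}+o_p(1).$$
By (4.4) and $\tilde s/a>-W_1/a\to-\Gamma_1^\lambda$, we get $\tilde s/a\to\xi_\beta$ in probability on our probability space.

Suppose β = ∞. For fixed $x\ge1$, the same integral bounds give $ka\{r(xa)-r_0\}=O(1)$. With Lemma 2(d), this yields $ka\psi(xa)=\beta_n\{1+o(1)\}+O(1)\to\infty$. Thus $s_n/a\to\infty$, $\psi(s_n)=0$ and $N(s_n)\to\infty$. Now (4.7) completes the proof of (ii).

**Case 3: $\alpha_0=1$.** Put $t=s_n\vee a$, $I_p=I_p(t)$ and $e_n=1-m(s_n)$. Then $e_n\to0$. By Lemma 1, $I_1=k^{o(1)}$ and $I_2/I_1^4\to\infty$. The equation for $s_n$ is
$$e_nr(s_n)=1-1/(ks_n).\tag{4.8}$$
Consider $s$ as in (4.5) with $s\vee a\asymp t$. Lemmas 4 and 5 give
$$1-\hat m(s)=e_n+O_p(k^{-1/2}+I_1|s-s_n|).$$
Insert this and (4.8) into (4.5), and use $1/t=o(kI_1)$. We obtain
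$$g(s)=R_1-\frac1{s_n}+ke_n\{\hat r(s)-r(s_n)\}+O_p\Big(\frac{|e_n|}t+\sqrt kI_1+kI_1^2|s-s_n|\Big).\tag{4.9}$$

*Case 3.1: $s_n=O(a)$.* Fix η > 0 and take $s=s_n-W_1\pm\eta a$, using the minus sign only when $s_n\ge2\eta a$. As $kI_2=O(a^{-2})$, a variance bound and Lemma 4 give $k\{\hat r(s)-r(s_n)\}=O_p(1/a)$. Since $a=k^{-1+o(1)}$, (4.9) becomes
$$g(s)=\frac1{s_n\pm\eta a}-\frac1{s_n}+o_p(1/a).$$
With probability tending to one, this is negative for the plus sign and positive for the minus sign. If $s_n<2\eta a$, we use $\tilde s>-W_1$ for the lower bound. In either case $|\tilde s-s_n+W_1|\le2\eta a$ with probability tending to one.

*Case 3.2: $s_n/a\to\infty$.* Now $t=s_n$, $N(t)\to\infty$ and $\sigma_n=o(s_n)$. Whenever $e_n<0$, (4.8) and Lemmas 1 and 2 give
$$|\kappa_n|\le\frac{s_nI_2}{r(s_n)}\asymp\frac{H(s_n)}{s_nI_1}\to0.$$
So $\liminf\kappa_n\ge0$. Put
$$\tau=\frac{a+|\kappa_n|\sigma_n}{1+\kappa_n}=o(s_n),\qquad\Delta=\frac{1+\kappa_n}{s_n^2},$$
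and take $s=s_n+y\tau$ with $y$ fixed.

We first check that the remainder in (4.9) is $o_p(\Delta\tau)$. We have $|e_n|/t=|\kappa_n|\sigma_n^2/s_n^3=o(\Delta\tau)$. For the other two terms there are two possibilities.

- If $ks_n\le2$, then $\Delta\tau\ge ak^2/4=k^{1+o(1)}$ and $\Delta\ge k^2/C$.
- If $ks_n>2$, then $e_n\ge1/(CI_1)$ by (4.8). Hence $\Delta\tau\ge e_n/\sigma_n\ge(kI_2)^{1/2}/(CI_1)$ and $\Delta\ge e_n/\sigma_n^2\ge kI_2/(CI_1)$.

In both cases $\sqrt kI_1=o(\Delta\tau)$ and $kI_1^2=o(\Delta)$, as required.

For the main terms, a Taylor expansion and Lemmas 4 and 5 give
$$R_1-1/s_n=-\{1+o(1)\}(y\tau+W_1)/s_n^2+O(1),$$
$$ke_n\{\hat r(s)-r(s_n)\}=\kappa_n\big[\sigma_n\{Z_n+o_p(1)\}-\tau\{y+o(1)\}\big]/s_n^2.$$
Therefore
$$\frac{g(s_n+y\tau)}{\Delta\tau}=\frac{\kappa_n\sigma_nZ_n-W_1}{a+|\kappa_n|\sigma_n}-y+o_p(1).$$
The fraction on the right is $O_p(1)$, so (4.4) yields (iii).

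**Case 4: $\alpha_0<1$.** Fix $x>-\Gamma_1^\lambda$ and let $s=xa$. Then $M\to\lambda$ and $ka\to0$. By (4.1) and (4.2), $aR_j\to(\Gamma_j^\lambda+x)^{-1}$ and $aR_j\le Cj^{-\lambda+\eta}$, which is summable for small η. Hence $ag(xa)\to\Psi_0(x)$, and (4.4) gives $\tilde s/a\to\xi_0$.

In all four cases, the assertions of joint convergence follow from Lemma 5. □

### 4.4. Proof of Theorem 3

*Step 1. Conditional limits.* Condition on $U=u_n\sim k/n$, and suppose $w_kb(u_n)\to B$. Under (1.1), $q(v)\sim v^\lambda$ uniformly on $(0,1]$. So $a\sim k^{-\lambda}$, $I_{\alpha_0}(a)\sim\log k$ and $d_n\sim\{k/(cn)\}^\lambda$. We show that $Y_n\xrightarrow{d}Y(B)$. For $\alpha_0<1$ and $1<\alpha_0<2$, this is contained in Theorem 2.

For $\alpha_0\ge2$, use (4.6) with $s^*=0$. With $r_0=E(1/W)$,
$$0\le r_0-r(0)\le\int_0^{1/k}\frac{dv}{q(v)}=O\Big(\frac1{ka}\Big)=o(J\sigma).$$
Together with Lemma 2(d), this gives $\psi(0)=r_0b(u_n)+o(J\sigma)$. By (4.4), $\tilde s/\sigma-Z_n(a)$ converges in probability to $\lim r_0b(u_n)/(J\sigma)$, whether this limit is finite or not. Inserting the values of $J$ and σ gives the first two rows of the table.

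For $\alpha_0=1$, the second integral in the definition of $b$ diverges under (1.1), so $b(u_n)=1-\mu$. At $s=xa$ with $x>-\Gamma_1$, Lemmas 2 and 5 give $1-\hat m(s)=b(u_n)+O_p(k^{-1/2})$ and $\hat r(s)\sim\log k$. By (4.5),
$$ag(xa)\to(\Gamma_1+x)^{-1}+B-1$$
in probability. Now (4.4) gives the fourth row.

*Step 2. Removing the conditioning.* Every subsequence has a further subsequence along which $w_kb(U)$ converges in distribution to some random $B\in[-\infty,\infty]$. Apply Skorokhod's representation to $(w_kb(U),nU/k)$ and use Step 1. Along that subsequence, $Y_n\xrightarrow{d}Y(B)$ with $B$ independent of $Z$ and $(\Gamma_j)$. This proves (i).

Conversely, suppose $Y_n\xrightarrow{d}Y(0)$, so that $Y(B)\overset d=Y(0)$ for each such $B$. If $\alpha_0<1$, then $B=0$ trivially. If $1<\alpha_0<2$, Lemma 6 gives $B=0$. If $\alpha_0\ge2$ or $\alpha_0=1$, then $Y(B)$ is $Y(0)$ plus an independent term that vanishes only when $B=0$. That term must be finite almost surely. The characteristic function of $Y(0)$ has no zeros, so the term is zero. We conclude that $Y_n\xrightarrow{d}Y(0)$ if and only if $w_kb(U)\to0$ in probability.

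*Step 3. The exponent.* Condition as in Step 1, with $B=0$. By Lemmas 2(d) and 4,
$$m(\tilde s)-\mu=\begin{cases}-\lambda(1-\lambda)^{-1}\tilde s+o_p(k^{-1/2}),&\alpha_0>2,\\ o_p(k^{-1/2}),&\alpha_0\le2.\end{cases}$$
By (2.3) and Lemma 5, the conditional law of $(Y_n,\sqrt k\{\tilde\alpha^{-1}-\mu(U)\})$ tends to the limit in (2.5).

So, when $w_kb(U)\to0$ in probability, this pair has that limit unconditionally and is asymptotically independent of $\sqrt k\{\mu(U)-\lambda\}$. The second coordinate of the limit is normal. The characteristic function argument of Step 2 then shows that (2.5) holds if and only if both $w_kb(U)$ and $\sqrt k\{\mu(U)-\lambda\}$ tend to zero in probability.

*Step 4. Deterministic form of the conditions.* Put $u_x=(k+x\sqrt k)/n$. The beta density of $U$, rescaled to that of $(nU-k)/\sqrt k$, converges locally uniformly to the standard normal density. So the two conditions in Step 3 are equivalent to (2.4) and (2.6) with convergence in Lebesgue measure on bounded sets of $x$. It remains to show that convergence in measure implies pointwise convergence here.

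The function $\log Q(u)-\mu(u)=u^{-1}\int_0^u\log Q$ is locally absolutely continuous, with derivative $\mu(u)/u\le C/u$ for small $u$. Let $u<u'$ be small, and put $\omega=\log\{Q(u')/Q(u)\}\ge0$. Then
$$\mu(u')-\mu(u)\ge\omega-C\log(u'/u).$$
Let $r_0(u)=Q(u)\,u^{-1}\int_0^u(1/Q)$, which is at least 1. The average of $1/Q$ is nonincreasing in $u$, so $r_0(u')\le e^\omega r_0(u)$. Hence $1/r_0(u)-1/r_0(u')\le\omega$, also when $r_0=\infty$. It follows that
$$b(u')-b(u)\le C\log(u'/u),\qquad \mu(u)-\mu(u')\le C\log(u'/u).$$

Since $w_k\le\sqrt k$, the functions
$$x\mapsto w_kb(u_x)-2Cx\qquad\text{and}\qquad x\mapsto\sqrt k\{\lambda-\mu(u_x)\}-2Cx$$
are nonincreasing on each bounded interval for large $n$. Monotone functions that converge locally in measure to a continuous function converge pointwise. This proves (ii) and (iii). □
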